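# THE EXACT RATE OF CONVERGENCE OF PMLEs WITH A FRACTIONAL SOBOLEV PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root of a density on the $d$-dimensional torus is estimated by maximum likelihood, with the $r$-th power of the $W^{m,r}$ seminorm as penalty. We assume $0<m<1$, $d\ge 2m$ and $3d/(2m)\le r<\infty$, so that the entropy integral diverges. Except in one borderline case, we find the exact worst-case Hellinger rate over large Sobolev balls under the best non-random penalizing coefficient. It is always faster than the entropy bound. It is minimax if $d\le2$, or if $d=3$ and $m<1/2+1/r$. It is polynomially slower than minimax if $d\ge4$, or if $d=3$ and $m>1/2+1/r$.

**1. Introduction.** This paper concerns the penalized maximum likelihood estimate (PMLE) of a density in parameter spaces that are too large for the entropy method. For a standard family of roughness penalties we prove matching upper and lower bounds on its rate of convergence.

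Penalizing the roughness of the square root of a density was proposed by Good and Gaskins [8]. Rates for quadratic penalties were obtained by Cox and O'Sullivan [5] and by Gu and Qiu [10]. Shen and He [17], building on Wong and Shen [20], bound the rate of a general PMLE through an integral of the bracketing entropy. For a square root density of smoothness $m$ on $[0,1]$ they obtain $n^{-m/(2m+1)}$ if $m>1/2$, using an integral penalty. Using a Hölder penalty, they obtain $n^{-1/4}(\log n)^{1/2}$ if $m=1/2$ and $n^{-m/2}$ if $m<1/2$. Only the first of these rates is minimax. In dimension $d>2m$ the entropy integral gives $n^{-m/(2d)}$, whereas the minimax rate is $n^{-m/(2m+d)}$. Birgé and Massart [2] showed that such a gap is real in specially constructed models.

Later work shows that divergence of the entropy integral does not decide the matter. Kur, Dagan and Rakhlin [12] and Han [11] obtain optimal or nearly optimal rates in models governed by classes of sets. In the other direction, Kur, Gao, Guntuboyina and Sen [13] and Wang [19] show that convex and Lipschitz least squares have the slow entropy rate in high dimensions. Green, Balakrishnan and Tibshirani [9] prove that graph Laplacian smoothing, a linear regression estimate, is minimax up to dimension three. We know of no earlier determination of the rate of the density estimate studied here.

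Let $Y_1,\dots,Y_n$ be independent with density $\theta^2$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $P_n$ be their empirical measure. With $|x-y|$ the distance on $\mathbb T$, put
$$J(f)^r=\iint\frac{|f(x)-f(y)|^r}{|x-y|^{d+mr}}\,dx\,dy. \tag{1.1}$$
Let $W$ be the space of continuous $f$ with $J(f)<\infty$, and let $\Theta=\{\eta\in W:\eta\ge0,\ \|\eta\|_2=1\}$. A *PMLE* with coefficient $\lambda>0$ is a measurable $\hat\theta\in\Theta$ such that
$$L_n(\hat\theta)\ge\sup_\Theta L_n-a_n,\qquad L_n(\eta)=P_n\log\eta-\frac\lambda rJ(\eta)^r. \tag{1.2}$$
It is *exact* if $a_n=0$. Its worst-case squared Hellinger risk is
$$R_n(K)=\sup\{\mathrm E_\theta\|\hat\theta-\theta\|_2^2:\ \theta\in\Theta,\ J(\theta)\le K\}.$$
The density may vanish. Define
$$\gamma=\Big(\frac d2-m\Big)\frac{r-2}{r-1}-2(1-m),\qquad
\varepsilon_n=\begin{cases}n^{-m/(2m+d)},&\gamma<0,\\ \big((\log n)^{d/2}/n\big)^{m/(2m+d)},&\gamma=0,\\ n^{-m/(2m+d+m\gamma)},&\gamma>0.\end{cases} \tag{1.3}$$
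Under Assumption 2.1 below, we show that the rate $\varepsilon_n$ is attained. If $\gamma\ne0$ and $K$ is large, no non-random $\lambda$ gives the exact PMLE a better rate.

The reason for the threshold is the following. The PMLE raises a small peak at every observation. These peaks increase the likelihood by much more than $\varepsilon_n^2$, and this gain is what the entropy bound measures. They hardly affect the Hellinger distance directly. However, they make the penalty stiffer against smooth perturbations. When $\gamma>0$, this stiffness oversmooths regions of high density unless $\lambda$ is so small that regions of low density are undersmoothed.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 works out the rate in each dimension.

**2. Convergence properties of the PMLE.** We will compare the PMLE with the solution of a problem in which the noise enters linearly.

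ASSUMPTION 2.1. $0<m<1$, $d\ge2m$ and $3d/(2m)\le r<\infty$.

In particular $r\ge3$; let $r'=r/(r-1)$. Positive constants $c,C$ depend only on $m,d,r,K$. For $\sigma>0$ put
$$h(\sigma)=(n\sigma^2)^{-1/d},\qquad \lambda(\sigma)=h(\sigma)^{mr}\sigma^{2-r}. \tag{2.1}$$
The map $\sigma\mapsto\lambda(\sigma)$ is a decreasing bijection of $(0,\infty)$.

Write $Df=f(x)-f(y)$, $d\nu=|x-y|^{-d-mr}dx\,dy$ and $\Delta_zf=f(\cdot+z)-f$. Let $J_{>\ell}$, $J_{\le\ell}$ and $J_Q$ be defined as in (1.1), with the integral restricted to $|x-y|>\ell$, to $|x-y|\le\ell$ and to $Q\times Q$, respectively. Let $A_t$ denote averaging over the cubes of a grid of side $t$. For a cube or ball $Q$ of diameter $t$, Morrey's inequality (see [7]) states that
$$\operatorname{osc}_Qf\le Ct^{m-d/r}J_Q(f). \tag{2.2}$$
It implies $\|\eta\|_\infty\le1+CJ(\eta)$ on $\Theta$, and so exact PMLEs exist by compactness. We also have
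$$\|f-A_tf\|_r\le Ct^mJ_{>t/8}(f),\qquad\|\Delta_zf\|_r\le C|z|^mJ(f), \tag{2.3}$$
$$J_{>\ell}(f)\le C\ell^{-m}\|f\|_r,\qquad J_{\le\ell}(f)\le C\ell^{1-m}\|\nabla f\|_r. \tag{2.4}$$
The first bound in (2.3) holds cube by cube: given two points of a cube, at least half of the cube is farther than $t/8$ from both. The second follows by averaging $\|\Delta_zf\|_r\le\|\Delta_yf\|_r+\|\Delta_{z-y}f\|_r$ over $|y|\le|z|$. The bounds (2.4) follow by direct integration.

Put $\mathcal E=J^r/r$, so that $\mathcal E'(f)\psi=\int|Df|^{r-2}Df\,D\psi\,d\nu$. Then
$$J(f-g)^r\le I(f,g):=\int(|Df|+|Dg|)^{r-2}|Df-Dg|^2d\nu\le C\big(\mathcal E'(f)-\mathcal E'(g)\big)(f-g). \tag{2.5}$$
Finally, let $\Phi(\eta)=L_n(\eta)-\|\eta\|_2^2/2$. Applying (1.2) to $\eta/\|\eta\|_2$ and using $\log s\le(s^2-1)/2$, we get
$$\Phi(\hat\theta)\ge\Phi(\eta)-a_n\qquad\text{for all }\eta\in W\text{ with }\eta\ge0,\ \|\eta\|_2\ge1. \tag{2.6}$$

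THEOREM 2.1. *Suppose that Assumption 2.1 holds. Let $N=\lceil(n\varepsilon_n^2)^{1/d}\rceil$, $\sigma=(N^d/n)^{1/2}$ and $\lambda=\lambda(\sigma)$. Then for every $K$ and all large $n$, every PMLE with $a_n\le\varepsilon_n^2$ satisfies $R_n(K)\le C\varepsilon_n^2$.*

Proof. Two known inequalities will be used.

- *Rosenthal's inequality* (see [16]). A sum of independent centered Hilbert-space-valued variables, each bounded by $b$ and with total variance $v^2$, has $L^p$ norm at most $C_p(v+b)$.
- *Marton's inequality* ([15]; [4], Chapter 8). Let $Y=(Y_i)$ have independent coordinates and let $\mathcal A$ be an event of positive probability. Then $Y$ can be coupled with a vector $Y'$, distributed as $Y$ given $\mathcal A$, so that
$$\sum_i\mathrm E\big[\Pr(Y_i\ne Y_i'\mid Y_i)^2+\Pr(Y_i\ne Y_i'\mid Y_i')^2\big]\le2\log(1/\Pr(\mathcal A)).$$

*Step 1. Change of units.* Replace $Y_i$ by $NY_i$ and each function $f$ by $f(\cdot/N)/\sigma$, keeping the same names. The torus now has side $N$ and consists of unit cubes $Q$. Integrals over the whole torus, including those in norms, pairings, $J^r$ and $I$, are divided by $N^d$. Integrals over a single cube are not. Write $\operatorname{av}$ for the average over unit cubes, and $[Z]_p=(\mathrm E\operatorname{av}|Z_Q|^p)^{1/p}$.

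In these units the observations have intensity $\theta^2$, and $\|\theta\|_2=1/\sigma$. Also $J(\theta)\le KH^{-m}$, where $H=N\sigma^{1/m}$. Up to an additive constant, $\Phi/\sigma^2$ becomes
$$\Phi(\eta)=\Pi\log\eta-\tfrac12\|\eta\|_2^2-\mathcal E(\eta),\qquad\Pi f=N^{-d}\sum_if(Y_i).$$
Since $\varepsilon_n\le\sigma\le C\varepsilon_n$, we must show that $\mathrm E\|\hat\theta-\theta\|_2^2\le C$.

Let $\ell_0=\sigma^{2/d}$. Put $\beta=(d/2-m)/(r-1)$ if $d>2m$, and $\beta=1/(4r)$ if $d=2m$. Sums over lengths run over the dyadic values $1,\frac12,\frac14,\dots$ Assumption 2.1, (1.3) and the identity $H^d=n\sigma^{(2m+d)/m}$ give
$$0<\beta<m-\frac dr,\qquad\beta r\le\frac d2,\qquad H\ge1,\qquad\sum_{\ell\ge\ell_0}\ell^{2(1-m)-\beta(r-2)}\le CH^2. \tag{2.7}$$

Set $\bar\theta=\theta+1$ and $\theta_*=\theta^2/\bar\theta$, so that $|\theta_*-\theta|\le1$. Consider the centered random measure
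$$\xi=\sum_i\delta_{Y_i}/\bar\theta(Y_i)-\theta_*\,dx.$$
Let $w=w(\xi)$ maximize the strictly concave, coercive functional $\langle\xi,f\rangle-\|f\|_2^2/2-\mathcal E(f)$ on $W$. Thus
$$\langle w,\psi\rangle+\mathcal E'(w)\psi=\langle\xi,\psi\rangle\qquad(\psi\in W). \tag{2.8}$$

*Step 2. Stability of $w$.* For a signed measure $\zeta$ and a unit cube $Q$, put $V=|\zeta|(Q)$ and $X_t=\|A_t\zeta\|_{L^2(Q)}$. Here $A_t\zeta$ is the piecewise constant density that gives each cube of side $t$ the same mass as $\zeta$. Expand $f=A_1f+\sum_{t<1}(A_t-A_{2t})f$, use (2.3), and interpolate $L^{r'}$ between $L^1$ and $L^2$. This gives
$$\Big|\int_Qf\,d\zeta\Big|\le X_1\sup_Q|f|+CMJ_Q(f),\qquad M=\sum_tt^m\min\big(X_t,\,V^{1-2/r}X_t^{2/r}\big). \tag{2.9}$$

Let $p\in\{2,r\}$ and $0<\ell\le1$. Let $\xi'$ be a random measure such that $\zeta=\xi-\xi'$ satisfies
$$[V]_{p/2}\le C\ell^{-d/2},\qquad[X_t]_p\le Ct^{-d/2}\big(1+|\log(t/\ell)|\big)\quad\text{for all dyadic }t. \tag{2.10}$$
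We claim that $w'=w(\xi')$ satisfies
$$(\mathrm E\|w-w'\|_p^p)^{2/p}+\mathrm E\,I(w,w')\le C\ell^{-\beta r}. \tag{2.11}$$

In $M$, use the first term of the minimum for $t\ge\ell$ and the second for $t<\ell$. By Hölder's inequality and $m>d/r$,
$$[M]_{pr'/2}\le C\ell^{-\beta(r-1)}.$$
Let $u=w-w'$, $\psi=|u|^{p-2}u$, $v=|u|^{(p-2)/r}u$ and $s=\sup_Q|u|$. Then $|Du|^{r-1}|D\psi|\ge c|Dv|^r$, and $|D\psi|\le Cs^{(p-2)/r'}|Dv|$ on $Q\times Q$. Subtract the two equations (2.8), and apply (2.9) and Young's inequality. Since $D\psi$ and $Du$ have the same sign, we obtain
$$\operatorname{av}\Big(\int_Q|u|^p+J_Q(v)^r\Big)\le C\operatorname{av}\big(X_1s^{p-1}+M^{r'}s^{p-2}\big).$$
For $p=2$, (2.5) allows us to add $I(w,w')$ to the left side.

Now $s^p=\sup_Q|v|^{pr/(p+r-2)}$, and this exponent is at most $r$. Hence (2.2) gives $s^p\le C(1+\int_Q|u|^p+J_Q(v)^r)$. By Young's inequality again,
$$\operatorname{av}s^p\le C\big(1+\operatorname{av}X_1^p+\operatorname{av}M^{pr'/2}\big).$$
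This proves (2.11), because (2.10) for $p=r$ implies (2.10) for $p=2$.

For $\xi$ itself, Rosenthal's inequality gives $[X_t]_r\le Ct^{-d/2}$, since $\bar\theta\ge1$ and $\theta\le\bar\theta$. Also $[V]_1\le2\|\theta\|_1\le2\ell_0^{-d/2}$. Taking $\xi'=0$, we find
$$\mathrm E\|w\|_2^2+\mathrm EJ(w)^r\le C\ell_0^{-\beta r}. \tag{2.12}$$
In particular $\bar w=\mathrm Ew$ exists in $W$.

*Step 3. The fluctuation of $w$.* We apply, at every scale, an idea used for least squares by Kur, Putterman and Rakhlin [14]: the pigeonhole principle followed by concentration of measure. For $0<\ell\le1$ define
$$\|f\|_{(\ell)}=\ell^\beta J_{>\ell}(f)+\ell^{\beta r/2}\|f\|_2,$$
$$\mathcal N_\ell(f)=\ell^\beta(\mathrm EJ_{>\ell}(f)^r)^{1/r}+\ell^{\beta r/2}(\mathrm E\|f\|_2^2)^{1/2}.$$
Let $f=w-\bar w$ and $F=\sup_\ell\mathcal N_\ell(f)$, which is finite by (2.12). We show that
$$F\le C. \tag{2.13}$$

Fix $\ell$. By (2.3) and (2.4), for dyadic $t\le\ell$,
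$$\|f-A_tf\|_{(\ell)}\le C(t/\ell)^{m-\beta}\|f\|_{(t/8)}.$$
Choose $t\ge c\ell$ so that the factor on the right is at most $1/100$. By Markov's inequality, with probability at least $1/2$ all of the following hold:
$$\|f\|_{(\ell)}\le8F,\qquad\|f\|_{(t/8)}\le8F,\qquad\Pi\bar\theta^{-2}\le8,$$
$$\|A_s\xi\|_2\le Cs^{-d/2}\big(1+|\log(s/\ell)|\big)\quad\text{for all dyadic }s.$$
On this event $A_tf$ lies in a ball of radius $9F$ in a normed space of dimension $k=(N/t)^d$. That ball is covered by $C^k$ balls of radius $F/100$. So there are a sub-event $\mathcal A$ with $\Pr(\mathcal A)\ge e^{-Ck}$ and a non-random $g$ such that $\|f-g\|_{(\ell)}\le F/10$ on $\mathcal A$.

Take $Y'$ from Marton's inequality and build $\xi'$ from it. By the Cauchy–Schwarz inequality, $\zeta=\xi-\xi'$ satisfies
$$[V]_1\le N^{-d}\sum_i\mathrm E\,1_{\{Y_i\ne Y_i'\}}\big(\bar\theta(Y_i)^{-1}+\bar\theta(Y_i')^{-1}\big)\le CN^{-d}(kN^d)^{1/2}\le C\ell^{-d/2}.$$
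Thus (2.10) holds with $p=2$, and $\mathcal N_\ell(w-w')\le C$. It follows that $\mathcal N_\ell(f-g)\le C+F/10$. Since $\mathrm Ef=0$, we have $\|g\|_{(\ell)}\le\mathcal N_\ell(f-g)$. Hence $\mathcal N_\ell(f)\le C+F/5$ for every $\ell$, which proves (2.13).

*Step 4. The mean of $w$.* The noise is neither symmetric nor stationary, so $\bar w$ need not vanish. We use instead that its law changes slowly under translation.

Fix $z\in\mathbb R^d$. Build $\xi'$ as in Step 1 from $\theta(\cdot+z)$ in place of $\theta$, coupling each pair of observations maximally. Then $w^z=w(\xi')$ has the law of $w(\cdot+z)$. The mean measure of $|\xi-\xi'|$ has density at most $4|\Delta_z\theta|$. Indeed, common observations contribute at most $|\Delta_z\theta|$, unmatched ones at most $2|\Delta_z\theta|$, and the centering terms at most $|\Delta_z\theta|$. Each pair of observations contributes mass at most 2. So Rosenthal's inequality and (2.3) give
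$$[V]_{r/2}\le C(1+\|\Delta_z\theta\|_r)\le C(1+|z|/H)^m.$$
Apply (2.11) with $p=r$ and $\ell^{-d/2}=(1+|z|/H)^m$. Since $\beta r\le d/2$,
$$(\mathrm E\|w-w^z\|_r^r)^{2/r}+\mathrm E\,I(w,w^z)\le C(1+|z|/H)^m. \tag{2.14}$$
In particular $\|\Delta_z\bar w\|_r+J(\Delta_z\bar w)\le C(1+|z|/H)^{m/2}$.

Let $p_t$ be the heat kernel on $\mathbb R^d$, and put $\phi=p_{H^2}*\bar w$. Averaging the last bound over $z$ gives $\|\bar w-\phi\|_r+J(\bar w-\phi)\le C$. Derivatives of $p_t$ have integral zero. With (2.13), we therefore get
$$\sup_\ell\mathcal N_\ell(w-\phi)\le C,\qquad\|\nabla^jp_t*\bar w\|_r\le Ct^{-j/2}(t/H^2)^{m/4}\quad(j=1,2;\ t\ge H^2/2). \tag{2.15}$$
In particular $J_{\le1}(\phi)\le C$.

Next, for smooth non-random $f$,
$$\mathrm E\int_{|x-y|\le1}|Dw|^{r-2}|Df|^2d\nu\le CH^2\|\nabla f\|_r^2. \tag{2.16}$$
To see this, apply Hölder's inequality on the shell $\ell/2<|x-y|\le\ell$. By (2.15) and (2.4), the shell contributes at most $C\ell^{2(1-m)-\beta(r-2)}\|\nabla f\|_r^2$. By (2.12), the region $|x-y|\le\ell_0$ obeys the same bound with $\ell=\ell_0$. Now sum, using (2.7).

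Consider the linear functional
$$\Lambda(f)=\mathrm E\int_{|x-y|\le1}|Dw|^{r-2}Dw\,Df\,d\nu.$$
Replacing $f$ by $f(\cdot-z)$ amounts to replacing $w$ by $w^z$. Hence the Cauchy–Schwarz inequality, (2.14) and (2.16) give
$$|\Lambda(f(\cdot-z))-\Lambda(f)|\le CH(1+|z|/H)^{m/2}\|\nabla f\|_r.$$
Since $\partial_jp_{t/2}$ has integral zero, it follows that for $t\ge H^2$,
$$|\Lambda(\partial_jp_{t/2}*f)|\le CHt^{-1/2}(t/H^2)^{m/4}\|\nabla f\|_r.$$
By the heat equation, $\phi$ equals a constant minus $\int_{H^2}^\infty\sum_j\partial_jp_{t/2}*\partial_jp_{t/2}*\bar w\,dt$. As $\Lambda$ vanishes on constants and $m<1$, (2.15) yields
$$|\Lambda(\phi)|\le CH\int_{H^2}^\infty t^{-3/2}(t/H^2)^{m/2}dt\le C.$$

Take $\psi=\phi$ in (2.8) and take expectations. The right side vanishes because $\phi$ is non-random. Writing $\phi=w-(w-\phi)$, we get
$$\mathrm E\|w\|_2^2+\mathrm EJ_{>1}(w)^r\le|\Lambda(\phi)|+\mathrm E\|w\|_2\|w-\phi\|_2+\mathrm EJ_{>1}(w)^{r-1}J_{>1}(w-\phi).$$
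By Young's inequality and (2.15), the left side is at most $C$. Since $J_{>\ell}(w)\le J_{>1}(w)+J_{>\ell}(w-\phi)+J_{\le1}(\phi)$, we conclude that
$$\sup_\ell\mathcal N_\ell(w)\le C. \tag{2.17}$$

*Step 5. Return to the likelihood.* By concavity of the logarithm, $\Phi\le\Psi$, where
$$\Psi(\eta)=\Pi(\log\bar\theta+\eta/\bar\theta-1)-\tfrac12\|\eta\|_2^2-\mathcal E(\eta).$$
By (2.8), up to a term not depending on $v$,
$$\Psi(w+v)=-\tfrac12\|v-\theta_*\|_2^2-\mathcal B(v),\qquad\mathcal B(v)=\mathcal E(w+v)-\mathcal E(w)-\mathcal E'(w)v\ge0. \tag{2.18}$$
Let $g=p_{H^2}*\theta$. Then $J(g)\le K$, and (2.3) gives $\|g-\theta\|_r\le C$ and $\|\nabla g\|_r\le C/H$. By Taylor's formula, (2.16) and (2.17),
$$\mathrm E\mathcal B(g)\le CJ(g)^r+C\,\mathrm E\int|Dw|^{r-2}|Dg|^2d\nu\le C. \tag{2.19}$$

Put $b=\|w+g-\theta\|_2\|\theta\|_2/\|\theta\|_1$, and note that $\|\theta\|_2/\|\theta\|_1\le\|\theta\|_\infty/\|\theta\|_2\le C$. Define
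$$\eta_0=w+g+b,\qquad\eta_1=\max(\eta_0,\bar\theta/2),\qquad u=\eta_0-\bar\theta.$$
Then $\langle\eta_1,\theta\rangle\ge\langle\eta_0,\theta\rangle\ge\|\theta\|_2^2$. So $\|\eta_1\|_2\ge\|\theta\|_2$, and (2.6) gives $\Psi(\hat\theta)\ge\Phi(\eta_1)-1$.

Let $\Gamma(x)=\min(x^2,|x|)$. We have
$$x-\log\max(1+x,\tfrac12)\le\Gamma(x),\qquad\|\eta_1\|_2^2\le\|\eta_0\|_2^2+\|u\|_2^2,\qquad\mathcal E(\eta_1)\le\mathcal E(\eta_0)+\mathcal E(\theta).$$
Consequently,
$$\Psi(\eta_0)-\Psi(\hat\theta)\le C+\|u\|_2^2+\Pi\Gamma(u/\bar\theta). \tag{2.20}$$
By (2.17), $\mathrm E\|u\|_2^2\le C$. The expansion used for (2.9), together with (2.3), (2.17) and (2.7), gives
$$[\operatorname{osc}_Qu]_r\le C\sum_tt^{m-d/r}\big(\mathrm EJ_{>t/8}(u)^r\big)^{1/r}\le C\sum_tt^{m-d/r-\beta}\le C.$$

Let $u_Q$ be the mean of $u$ on $Q$, and set
$$\omega_Q=\sum_{Y_i\in Q}\bar\theta(Y_i)^{-2},\qquad Z_Q=\sup_a|\xi(Q\cap\{\bar\theta<a\})|.$$
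All moments of $\omega_Q$ are bounded by Rosenthal's inequality. Symmetrization and Doob's maximal inequality give $\mathrm EZ_Q^2\le16$. For $s\ge0$ we have $\Gamma(s/\bar\theta)=(s/\bar\theta)\int_0^11\{\bar\theta<s/a\}\,da$, and therefore
$$\sum_{Y_i\in Q}\Gamma\big(s/\bar\theta(Y_i)\big)\le s^2+sZ_Q.$$
Since $\Gamma(x+y)\le4\Gamma(x)+4\Gamma(y)$, it follows that
$$\mathrm E\,\Pi\Gamma(u/\bar\theta)\le4\,\mathrm E\operatorname{av}\big(\omega_Q(\operatorname{osc}_Qu)^2+u_Q^2+|u_Q|Z_Q\big)\le C.$$
As $\mathcal B(g+b)=\mathcal B(g)$, (2.18)–(2.20) now give $\mathrm E\|\hat\theta-w-\theta_*\|_2^2\le C$. With (2.17), this proves the theorem. ∎

Remark. The coefficient $\lambda$ does not depend on $K$. When $\gamma<0$ it has the classical order $\varepsilon_n^2$.

**3. A lower bound for the PMLE.** We now show that the loss in (1.3) for $\gamma>0$ cannot be removed by another choice of $\lambda$.

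THEOREM 3.1. *Suppose that Assumption 2.1 holds and $\gamma>0$. There is $K_0=K_0(m,d,r)$ such that for $K\ge K_0$, every non-random sequence $\lambda_n>0$ and every choice of exact PMLEs,*
$$\liminf_{n\to\infty}\varepsilon_n^{-2}R_n(K)>0.$$

The proof uses a deterministic lemma, which says that a point mass forces oscillation nearby. Its argument is a nonlocal Caccioppoli estimate of the kind used by Di Castro, Kuusi and Palatucci [6]. Consider a torus of side at least 4, with unnormalized integrals. For $v\in W$ put
$$S(x)=\min_{a\in\mathbb R}\int\frac{|v(y)-a|^{r-2}}{(1+|y-x|)^{d+mr}}\,dy,\qquad e(x)=1+\int_{B(x,1)}\int\frac{|v(x')-v(y)|^r}{|x'-y|^{d+mr}}\,dy\,dx'.$$

LEMMA 3.1. *Under Assumption 2.1 there is $\vartheta=\vartheta(m,d,r)\in(0,1)$ with the following property. If $\mathcal E'(v)\psi\ge\psi(x_0)/2-2\int\psi$ for all non-negative $\psi\in W$ supported in $B(x_0,1)$, then $S(x_0)\ge c\,e(x_0)^{-\vartheta}$.*

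Proof. Take $x_0=0$ and write $B_t=B(0,t)$, $S=S(0)$ and $e=e(0)$. We may assume that $S\le1$ and that the minimizing $a$ is 0. By (2.2), $\sup_{B_1}|v|\le Ce^{1/r}$, and hence $\int_{|y|>1}|v|^r|y|^{-d-mr}dy\le Ce$. Therefore
$$\int_{B_1}|v|^r\le CSe^{2/r},\qquad T:=\int_{|y|>1}\frac{|v|^{r-1}}{|y|^{d+mr}}\,dy\le C(Se)^{1/2}. \tag{3.1}$$
For $t\le1/2$ put $M=c_0t^{(mr-d)/(r-1)}$. We claim that, for suitable small constants $c_0,c_1\le1$, the inequalities
$$\int_{B_1}|v|^r\le c_1M^rt^d,\qquad t^d(1+T)\le c_0^{r-1} \tag{3.2}$$
cannot both hold.

Let $0\le\chi\le1$ equal 1 on $B_{t/2}$, vanish off $B_t$, and have Lipschitz constant $2/t$. Put $f=(M-v)_+$ and $\psi=\chi^rf$. Let $\bar\chi$ and $\bar f$ denote the larger of the values at $x$ and $y$. Then
$$|Dv|^{r-2}Dv\,D\psi\le-\bar\chi^r|Df|^r+r\bar f\bar\chi^{r-1}|Df|^{r-1}|D\chi|\le-\tfrac12\bar\chi^r|Df|^r+C\bar f^r|D\chi|^r.$$
We use this for $x,y\in B_{2t}$. If $y\notin B_{2t}$, the left side is at most $f(y)^{r-1}\psi(x)$. The hypothesis thus gives
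$$f(0)+J_{B_{t/2}}(f)^r\le Ct^{-mr}\int_{B_{2t}}f^r+C\Big(1+\int_{|y|>2t}\frac{f^{r-1}}{|y|^{d+mr}}\,dy\Big)\int_{B_t}f.$$

Suppose (3.2) holds. Using $|v|^{r-1}\le M^{r-1}+|v|^r/M$ on $B_1$, the bracket is at most $C(1+T+M^{r-1}t^{-mr})$. So the right side is at most $Cc_0^{r-1}M=Ct^{d-mr}M^r$, with $C$ independent of $c_0$ and $c_1$. For small $c_0$ this gives $f(0)\le M/4$. By (2.2), $f\le M/2$ on $B_{ct}$, that is, $v\ge M/2$ there. This contradicts (3.2) for small $c_1$, and the claim follows.

Take $t=t_0e^{-\kappa}$, where $t_0\le1/2$ and $2t_0^d\le c_0^{r-1}$. By the claim and (3.1), either $S\ge c\,e^{-2/r-C\kappa}$ or $S\ge c\,e^{2d\kappa-1}$. For small $\kappa>0$ both exponents lie in $(-1,0)$. ∎

Proof of Theorem 3.1. We work on $\mathbb T$ and put $\delta=n^{-1/d}$. Note that $\gamma>0$ implies $d>2m$. If the theorem fails, then along a subsequence there is $\varepsilon=\varepsilon(n)$ with
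$$n^{-m/(2m+d)}\le\varepsilon=o(\varepsilon_n),\qquad R_n(K)=o(\varepsilon^2). \tag{3.3}$$
Define $\sigma$ by $\lambda=\lambda_n=\lambda(\sigma)$, and put $\alpha=(\delta^{mr}/\lambda)^{1/(r-1)}$. From (1.3) and (2.1),
$$\alpha=\sigma^q,\qquad\delta^2=\varepsilon_n^{q+2/m},\qquad\text{where }q=\frac{4+2\gamma}d=1+\frac{2mr/d-1}{r-1}\in(1,3). \tag{3.4}$$

*Step 1. Preliminary bounds.* Since $J(|\eta|)\le J(\eta)$, an exact PMLE maximizes $P_n\log|\eta|-\lambda\mathcal E(\eta)$ over all $\eta\in W$ with $\|\eta\|_2=1$. Hence, for some multiplier $\mu$,
$$P_n(\psi/\hat\theta)=\mu\langle\hat\theta,\psi\rangle+\lambda\mathcal E'(\hat\theta)\psi\qquad(\psi\in W). \tag{3.5}$$
The choices $\psi=\hat\theta$ and $\psi=1$ show that $\mu=1-\lambda J(\hat\theta)^r\in(0,1]$.

Let $\zeta$ be a random measure with $\mathrm E\zeta(Q)^2\le C|Q|/n$ for all cubes $Q$, and with $\mathrm E|\zeta|(\mathbb T)\le Cs$, where $n^{-1/2}\le s\le1$. Then
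$$\mathrm E\|A_t\zeta\|_{r'}\le C\min\{(nt^d)^{-1/2},\ s^{1-2/r}(nt^d)^{-1/r}\}.$$
Expand $f$ as in (2.9), starting either from side 1 or from a dyadic side comparable to $h(s)$. Uniformly in $f\in W$, this gives
$$|\langle\zeta,f\rangle|\le|\zeta(\mathbb T)|\,\|f\|_2+O_P(\delta^m)J(f), \tag{3.6}$$
$$|\langle\zeta,f\rangle|\le O_P(s)\big(\|f\|_2+h(s)^mJ(f)\big). \tag{3.7}$$
For $\theta>0$, take $\psi=\theta$ in (3.5) and use $\theta/\hat\theta\ge2-\hat\theta/\theta$. With $\zeta=P_n/\theta-\theta\,dx$, we obtain
$$\lambda J(\hat\theta)^r\le\langle\zeta,\hat\theta\rangle+\lambda J(\hat\theta)^{r-1}J(\theta).$$
Since $\zeta(\mathbb T)=O_P(n^{-1/2})$, and $\zeta(\mathbb T)=0$ if $\theta\equiv1$, (3.6) yields
$$J(\hat\theta)=O_P(1+\alpha\delta^{-m}),\qquad\text{and}\qquad J(\hat\theta)=O_P(\alpha\delta^{-m})\ \text{ if }\theta\equiv1. \tag{3.8}$$
Passing to a further subsequence, we may assume that one of the following two cases holds for every $n$.

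*Step 2. The case $\sigma\ge\varepsilon$.* Put $a=\min(\sigma,1)$ and $h=h(\sigma)$. By (3.3), $\lambda\le\lambda(\varepsilon)\le\varepsilon^2$. Let $\theta$ be $a$ plus a multiple of a fixed smooth non-negative function that vanishes on $U=\{0\le x_1\le1/2\}$, with $\|\theta\|_2=1$. Then $J(\theta)\le K_0$ for a suitable $K_0$. Fix a smooth $0\le\chi\le1$ supported in $U$ and equal to 1 on $U'=\{1/8\le x_1\le3/8\}$.

A cube of side $h$ in $U$ contains $a^2/\sigma^2\le1$ observations on average. So the number of occupied grid cubes in $U'$, away from its boundary, has mean at least $cna^2\to\infty$. Its variance is at most its mean. With probability tending to one we can therefore select $k=\lceil cna^2\rceil$ observations, indexed by $\mathcal I$, whose balls $B(Y_i,h)$ are disjoint and lie in $U'$.

For $t,\varrho\in(0,1)$ put
$$b(x)=a\chi(x)+t\sigma\sum_{i\in\mathcal I}\Big(1-\frac{|x-Y_i|}{\varrho h}\Big)_+,\qquad\eta=\max(\hat\theta,b).$$
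By (2.4) with $\ell=\varrho h$ and the identity $n\sigma^2h^d=1$,
$$\lambda\mathcal E(\eta)-\lambda\mathcal E(\hat\theta)\le\lambda\mathcal E(b)\le Ct^r\varrho^{d-mr}a^2+o(a^2).$$
Also $0\le\|\eta\|_2^2-1\le Ct\varrho^da^2+2a\|\hat\theta-\theta\|_2$. Thus (2.6) and (3.3) give
$$\frac1n\sum_{i\in\mathcal I}\log_+\frac{a+t\sigma}{\hat\theta(Y_i)}\le Ca^2\big(t\varrho^d+t^r\varrho^{d-mr}\big)+o_P(a^2).$$
A term with $\hat\theta(Y_i)\le a+t\sigma/2$ is at least $t/4$. Fix first $\varrho$ and then $t$ small. With probability tending to one, $\hat\theta(Y_i)>a+t\sigma/2$ for at least half of the $i\in\mathcal I$.

Now take $\psi=\chi v$ in (3.5), where $v=\min((\hat\theta-a)_+,\sigma)$. Since $\mu>0$,
$$\lambda\int\chi(x)|Dv|^rd\nu\le P_n(U)+\sigma\lambda J(\hat\theta)^{r-1}J(\chi)=O_P(a^2).$$
Indeed, if $\sigma\le1$, the last product is $O_P(a(\lambda+\delta^m))$ by (3.8). If $\sigma>1$, it is at most $C\sigma\lambda^{1/r}=Ch^{m-d/r}n^{-1/r}\le C$. Hence
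$$\sum_{i\in\mathcal I}J_{B(Y_i,h)}(v)^r=O_P(k\sigma^rh^{d-mr}).$$
By (2.2), with probability at least $1/2$, we have $v\ge t\sigma/4$ on $B(Y_i,ch)$ for at least a quarter of the $i\in\mathcal I$. On this event
$$\|\hat\theta-\theta\|_2^2\ge ck\sigma^2h^d\ge ca^2\ge c\varepsilon^2,$$
which contradicts (3.3).

*Step 3. The case $\sigma<\varepsilon$.* Let $L=\lceil\varepsilon^{-1/m}\rceil$ and $\theta^2=1+\varepsilon\cos(2\pi Lx_1)$. By (2.4), $J(\theta)\le K_0$ for a suitable $K_0$. Couple maximally a uniform sample and a sample from $\theta^2$. Let $P_n,P_n'$ be their empirical measures and $\eta,\eta'$ their exact PMLEs. Put $u=\eta'-\eta$. By (3.3),
$$\|\eta-1\|_2=o_P(\varepsilon),\qquad\|u-(\theta-1)\|_2=o_P(\varepsilon). \tag{3.9}$$
We will bound $I=\lambda I(\eta,\eta')$ from above and from below.

Partition $\mathbb T$ into cubes $Q$ of side comparable to $\delta\log n$. With probability tending to one, each contains a point of the uniform sample and has $(P_n+P_n')(Q)\le C|Q|$. Put $G=(\eta-1)^2+(\eta'-1)^2$. By (2.2), (3.8), (3.9) and $\alpha\le\varepsilon^q$,
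$$\sum_Q|Q|\sup_QG=O_P\big(\varepsilon^2+(\delta^m+\alpha)^2\log^2n\big)=O_P(\varepsilon^2). \tag{3.10}$$
Considering $\eta'\ge1/2$ and $0<\eta'<1/2$ separately, we see that $u/\eta'\le u+CG$. Similarly, $-u/\eta\le-u+CG$. Subtract the two equations (3.5) with $\psi=u$, and note that $\langle\eta',u\rangle\ge0\ge\langle\eta,u\rangle$. By (2.5) and (3.10),
$$cI\le(P_n'-P_n)u+O_P(\varepsilon^2).$$
The measure $P_n'-P_n-(\theta^2-1)dx$ satisfies (3.7) with $s=\varepsilon$. Moreover $J(u)\le(I/\lambda(\varepsilon))^{1/r}$. Therefore $cI\le O_P(\varepsilon^2)+O_P(\varepsilon^{2/r'})I^{1/r}$, and so
$$I=O_P(\varepsilon^2). \tag{3.11}$$

For the lower bound, dilate the torus by $1/\delta$. Let $\operatorname{av}$ now denote the average over its points. Put $v=\eta/\alpha$, and define $S$ and $e$ from $v$ as in Lemma 3.1. Equation (3.5) becomes
$$\mathcal E'(v)\psi=\sum_i\psi(Y_i)/\eta(Y_i)-\mu\int\eta\psi,$$
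and (3.8) gives $\operatorname{av}e=O_P(1)$.

Let $\pi(x)$ be the point of the uniform sample nearest to $x$, and put $\rho(x)=1+|x-\pi(x)|$. All moments of $\rho(x)$ are bounded. Call $x$ *good* if $\eta\le2$ on $B(\pi(x),1)$. By (3.10), the other points have relative volume $O_P(\varepsilon^2)$. For good $x$, Lemma 3.1 gives
$$S(x)\ge\rho(x)^{-d-mr}S(\pi(x))\ge c\rho(x)^{-d-mr}e(\pi(x))^{-\vartheta}.$$
For $x'\in B(\pi(x),1)$ we have $1+|x-x'|\le2\rho(x)$. Hence Fubini's theorem gives $\operatorname{av}(\rho^{-d-1}\,e\circ\pi)\le C\operatorname{av}e$. As $\vartheta<1$, Hölder's inequality yields
$$\operatorname{av}\big(S^{-1}1_{\rm good}\big)=O_P(1). \tag{3.12}$$

Let $\bar u$ be $u$ truncated to $[-\varepsilon,\varepsilon]$, and put
$$\Omega(x)^2=\iint_{B(x,1)^2}|\bar u(y_1)-\bar u(y_2)|^2dy_1dy_2.$$
For any four points,
$$|v(y_3)-v(y_4)|^{r-2}|\bar u(y_1)-\bar u(y_2)|^2\le C\sum_{i<j}|v(y_i)-v(y_j)|^{r-2}|\bar u(y_i)-\bar u(y_j)|^2.$$
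Indeed, $y_1$ can be joined to $y_2$ through $\{y_3,y_4\}$ in at most three steps, each changing $v$ by at least $|v(y_3)-v(y_4)|/2$. Integrate over $y_1,y_2,y_3\in B(x,1)$, and over $y_4$ with weight $(1+|y_4-x|)^{-d-mr}$. Averaging over $x$, and using $\lambda\alpha^{r-1}\delta^{d-mr}=1/n$, we get
$$\operatorname{av}(S\Omega^2)\le\frac Cn\int|Dv|^{r-2}|Du|^2d\nu\le C\alpha I. \tag{3.13}$$

Since $|\theta-1|\le\varepsilon$, (3.9) also holds with $\bar u$ in place of $u$. Let $z$ be the shift by half a period of the cosine; its length is $1/(2L\delta)\ge1$. With probability tending to one, $\operatorname{av}|\Delta_z\bar u|\ge c\varepsilon$. For $|y|\le1/2$ we have $\operatorname{av}|\Delta_y\bar u|\le C\operatorname{av}\Omega$. Splitting $z$ into such steps gives $\operatorname{av}\Omega\ge c\varepsilon\delta L$.

The points that are not good contribute $O_P(\varepsilon^3)$ to $\operatorname{av}\Omega$. This is negligible, because $\delta L\ge\varepsilon_n^{q/2}$ and $q<3$ by (3.4). So the Cauchy–Schwarz inequality and (3.11)–(3.13) give, with probability tending to one,
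$$c\varepsilon^2\delta^2L^2\le\operatorname{av}(S\Omega^2)\operatorname{av}\big(S^{-1}1_{\rm good}\big)=O_P(\alpha\varepsilon^2).$$
But $\delta^2L^2/\alpha\ge(\varepsilon_n/\varepsilon)^{2/m}\to\infty$ by (3.4). This contradiction proves the theorem. ∎

COROLLARY 3.1. *Suppose that Assumption 2.1 holds, $\gamma\ne0$ and $K$ is sufficiently large. Then for exact PMLEs the infimum of $R_n(K)$ over non-random $\lambda>0$ is of exact order $\varepsilon_n^2$. This is the minimax order if $\gamma<0$, and polynomially larger if $\gamma>0$.*

Proof. The minimax squared Hellinger risk has the classical order $n^{-2m/(2m+d)}$. The upper bound follows from the entropy bound $Cu^{-d/m}$ of Birman and Solomjak [3] and the estimator of Birgé [1]. The lower bound follows from Assouad's lemma ([18], Chapter 2), applied to perturbations of the uniform density by disjoint smooth bumps of width $h\asymp n^{-1/(2m+d)}$ and height $ch^m$. Their square roots satisfy $J(\theta)\le K$ by (2.4). Now apply Theorems 2.1 and 3.1. ∎

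**4. Example: the rate in each dimension.** Let Assumption 2.1 hold and let $K$ be large. From (1.3),
$$(r-1)\gamma=(d/2+m-2)r-d+2.$$

For $d=1$ we have $\gamma<0$. The PMLE attains $n^{-m/(2m+1)}$ for every $m\le1/2$. At $m=1/2$ the rate is $n^{-1/4}$, with no logarithm. At $m=1/4$ it is $n^{-1/6}$, where the entropy integral gives $n^{-1/8}$.

For $d=2$ we have $(r-1)\gamma=(m-1)r<0$. The PMLE attains the minimax rate for every $0<m<1$.

For $d=3$ we have $(r-1)\gamma=(m-1/2)r-1$. The minimax rate is attained if $m<1/2+1/r$, and no non-random $\lambda$ attains it if $m>1/2+1/r$. At $m=1/2+1/r$, Theorem 2.1 is within a logarithmic factor of the minimax rate. We have not determined whether such a factor is necessary.

For $d\ge4$ we have $(r-1)\gamma\ge mr-d+2>0$, so no non-random $\lambda$ gives the minimax rate. However, $m\gamma<d-2m$, and so $\varepsilon_n$ is still polynomially smaller than $n^{-m/(2d)}$. For instance, let $d=4$, $m=1/2$ and $r=12$. The exact rate is $n^{-11/114}$, the minimax rate is $n^{-1/10}$, and the entropy integral gives $n^{-1/16}$.

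The proofs use translation invariance and the finiteness of $r$. They do not cover domains with boundary, data-dependent $\lambda$, or the Hölder penalty of [17], which corresponds to $r=\infty$.
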